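\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nzero}{\mathbb{N}_0}
\newcommand{\W}{\mathcal{W}}

\title{Why Does Hankel Rank Measure Continuous Memory?\\
A Short Calculus Proof for Absolutely Summable Weighted Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu recently proved that, for an absolutely summable weighted criterion on
$[0,1]^{\Nzero}$ with the product or sup-norm topology, the least Euclidean
dimension of an exact continuous autonomous continuation state is the Hankel
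rank of the weights. The original lower bound constructs a biorthogonal family
of perturbations and then invokes invariance of domain. We give a short,
self-contained proof of the full theorem from linear algebra and calculus. At
finite rank the Hankel map is itself a realization, and at any rank the state
of every realization determines the value of that map. Every encoder must
therefore keep apart the opposite faces of a coordinate cube. Unlike
injectivity, this property survives smoothing, after which Stokes' formula and
the chain rule give the bound. No fixed-point theorem, degree theory, or
dimension theory is assumed.
\end{abstract}

\section{Introduction}

A recursive evaluation of rewards has to summarize an infinite continuation in
a state that can be updated when one more reward is placed in front. Under
geometric discounting a single number does this. For a general weighted
criterion
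\[
E_w(x)=\sum_{n\ge0}w_nx_n,
\qquad w\in\ell^1,\quad x\in[0,1]^{\Nzero},
\]
one may ask how many numbers are needed if they depend continuously on the
continuation and the update has no access to calendar time.

\subsection{The memory theorem and its new proof}

Xu \cite[Theorem~3.2]{xu} showed that, for exact evaluation and for either the
product or the sup-norm topology, the answer is the rank of the Hankel matrix
$H=(w_{i+n})_{i,n\ge0}$. We reprove this theorem under the same hypotheses,
including the cases of rank zero and infinite rank.

Both bounds come from one observation: the $i$th entry of $Hx$ is the value of
the stream $x$ delayed by $i$ periods. Thus $Hx$ can serve as the state, and
any other state determines $Hx$. If all the maps in a realization were smooth,
the chain rule would now bound the rank of $H$ by the state dimension. They
are only continuous, and smoothing them destroys the exact identities.

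We therefore retain a consequence of those identities that smoothing
preserves. Any $m$ independent columns of $H$ select an $m$-dimensional
coordinate cube of streams, and the encoder must send opposite faces of this
cube to disjoint compact sets. The same is then true of a polynomial
approximation to the encoder. A short integration shows that the derivative of
this polynomial has rank $m$ somewhere.

\subsection{Positioning and scope}

The theorem is Xu's, as is the idea of testing an encoder by repeated zero
prefixes on a finite-dimensional cube. Our contribution is a simpler proof. It
removes the appeal to invariance of domain, which carries the topological
difficulty in \cite{xu}, and it removes the construction of the perturbed cube
to which that theorem was applied. The one topological lemma we need is a
classical statement, proved in full below by adapting the Jacobian integral
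from analytic proofs of Brouwer's fixed-point theorem. No result of \cite{xu}
is used.

Section~\ref{sec:setup} fixes the definitions, Section~\ref{sec:proof} contains
the whole proof, and Section~\ref{sec:discussion} compares it with earlier
arguments and credits its ingredients.

\section{Setup and realization notions}
\label{sec:setup}

\subsection{Streams and one-step contexts}

We work in the model of \cite{xu}. Let $X=[0,1]^{\Nzero}$, and let $\tau$ be
the product topology or the sup-norm topology on $X$. For a real sequence $x$,
put
\[
Sx=(x_1,x_2,\ldots),\qquad
c\oplus x=(c,x_0,x_1,\ldots),\qquad
Jx=0\oplus x.
\]
A \emph{context} is a map $B:X\to X$ of the form
\[
B[x]=c\oplus\Bigl(px+\sum_{i=1}^{q}p_iy^i\Bigr),
\]
with $q\ge0$, $c\in[0,1]$, fixed streams $y^i\in X$, and a probability vector
$(p,p_1,\ldots,p_q)$. We use only that $J$ is a context and that every context
satisfies
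\begin{equation}
\label{eq:context}
B[x]=pJx+B[0].
\end{equation}

\subsection{Autonomous realizations and temporal rank}

Fix a real sequence $w\in\ell^1$. The criterion $E_w$ is defined on all of
$X$, so the domain requirement in \cite{xu} holds automatically.

\begin{definition}[Continuous autonomous realization]
A \emph{realization of $E_w$ of dimension $k\in\Nzero$} consists of a
$\tau$-continuous encoder $z:X\to\R^k$, a continuous output $o:z(X)\to\R$, and
a continuous update $T_B:z(X)\to z(X)$ for each context $B$, such that
\[
E_w=o\circ z,\qquad z\circ B=T_B\circ z.
\]
Let $k_\tau(w)$ be the least such $k$, or $\infty$ if there is none.
\end{definition}

The rows of $H=(w_{i+n})_{i,n\ge0}$ are the shifts $S^nw$, and so are its
columns. Its algebraic rank is thus
\[
r_w=\dim\W,\qquad \W=\operatorname{span}\{S^nw:n\ge0\}\subseteq\ell^\infty.
\]

\subsection{Facts from calculus}

Three standard facts will be used.
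\begin{enumerate}
\item[(C1)] A continuous function on $[0,1]^m$ is a uniform limit of
polynomials.
\item[(C2)] Given disjoint compact sets $K_0,K_1\subset\R^k$, some smooth
function on $\R^k$ equals $0$ on $K_0$ and $1$ on $K_1$. (Mollify the
indicator of a small neighborhood of $K_1$.)
\item[(C3)] A smooth $(m-1)$-form $\omega$ on $C=[0,1]^m$ satisfies Stokes'
formula $\int_Cd\omega=\int_{\partial C}\omega$. (On a cube, this is the
fundamental theorem of calculus applied in each variable.)
\end{enumerate}

\section{Temporal Hankel rank as memory dimension}
\label{sec:proof}

\begin{theorem}[Xu's temporal-Hankel characterization]
\label{thm:main}
Let $w\in\ell^1$, and let $\tau$ be the product or sup-norm topology on $X$.
Then
\[
k_\tau(w)=r_w.
\]
In particular, $E_w$ has a finite-dimensional continuous autonomous
realization if and only if $H$ has finite rank.
\end{theorem}

The matrix $H$ acts linearly on bounded sequences, and for $x\in X$,
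\begin{equation}
\label{eq:key}
(Hx)_i=\sum_{n\ge0}w_{i+n}x_n=E_w(J^ix).
\end{equation}
We use this identity once for each bound.

\subsection{The Hankel map is itself a continuation state}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Suppose $r_w<\infty$, so that $\W\cong\R^{r_w}$ is closed in $\ell^\infty$.
The maps $x\mapsto\sum_{n<L}x_nS^nw$ are $\tau$-continuous, take values in
$\W$, and differ from $Hx$ by at most $\sum_{n\ge L}|w_n|$ in sup norm for all
$x\in X$. Hence $z(x)=Hx$ is a $\tau$-continuous map from $X$ to $\W$. By
\eqref{eq:key}, $(Hx)_0=E_w(x)$ and $HJx=SHx$. In view of \eqref{eq:context},
the continuous maps
\[
o(u)=u_0,\qquad T_B(u)=pSu+H(B[0])
\]
satisfy $o\circ z=E_w$ and $T_B\circ z=z\circ B$. The second identity also
shows that $T_B$ maps $z(X)$ into itself. Thus $k_\tau(w)\le r_w$.
\end{proof}

\subsection{Separating all opposite faces requires full dimension}

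For $m\ge1$, write $C=[0,1]^m$ and $C_j^a=\{t\in C:t_j=a\}$ for
$a\in\{0,1\}$.

\begin{lemma}[Opposite faces]
\label{lem:faces}
If $f:C\to\R^k$ is continuous and $f(C_j^0)\cap f(C_j^1)=\emptyset$ for
$j=1,\ldots,m$, then $k\ge m$.
\end{lemma}

\begin{proof}
Disjoint compact sets lie at positive distance, so the hypothesis survives
small uniform perturbations of $f$. By (C1) we may assume that $f$ is a
polynomial map. By (C2) choose smooth $\varphi_j:\R^k\to\R$ equal to $0$ on
$f(C_j^0)$ and to $1$ on $f(C_j^1)$. With
$\varphi=(\varphi_1,\ldots,\varphi_m)$, the smooth map $h=\varphi\circ f$
satisfies
\begin{equation}
\label{eq:boundary}
h_j=0\ \text{ where }t_j=0,\qquad h_j=1\ \text{ where }t_j=1.
\end{equation}
If $m\ge2$, then (C3) gives
\[
\int_C dh_1\wedge\cdots\wedge dh_m
=\int_{\partial C}h_1\,dh_2\wedge\cdots\wedge dh_m
=\int_{C_1^1}dh_2\wedge\cdots\wedge dh_m.
\]
Indeed, $h_1$ is $0$ on $C_1^0$ and $1$ on $C_1^1$, while a face $C_j^a$ with
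$j\ge2$ contributes nothing because $h_j$ is constant on it. The surviving
face is a cube oriented by $(t_2,\ldots,t_m)$, on which $h_2,\ldots,h_m$ again
satisfy \eqref{eq:boundary}. Repeating this step until one variable remains,
we obtain, for every $m\ge1$,
\[
\int_C\det Dh\,dt=h_m(1,\ldots,1,1)-h_m(1,\ldots,1,0)=1.
\]
So $Dh(t)=D\varphi(f(t))\,Df(t)$ has rank $m$ at some $t$. Since $Df(t)$ has
$k$ rows, $k\ge m$.
\end{proof}

\subsection{Every encoder separates the faces of a coordinate cube}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
In a realization of dimension $k$, identity \eqref{eq:key} reads
$(Hx)_i=o(T_J^i(z(x)))$. Hence $z(x)=z(y)$ implies $Hx=Hy$.

For any integer $m$ with $1\le m\le r_w$, choose a set $N$ of $m$ indices for
which the columns $S^nw$, $n\in N$, are linearly independent. Under either
topology,
\[
X_N=\{x\in X:x_n=0\text{ for }n\notin N\}
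\]
is an ordinary cube $[0,1]^m$. On this cube $Hx=\sum_{n\in N}x_nS^nw$ is
injective, so $z$ is injective and sends opposite faces to disjoint sets.
Lemma~\ref{lem:faces} gives $k\ge m$. As $m$ was arbitrary,
$k_\tau(w)\ge r_w$, whether $r_w$ is finite or infinite.
\end{proof}

\subsection{Interpretation}

The proof of the theorem is now complete. As in \cite{xu}, the lower bound
uses only the context $J$, and only the encoder has to be continuous. Because
Lemma~\ref{lem:faces} asks for less than injectivity, the same argument also
gives an error bound in each dimension below the rank.

\begin{corollary}[Error below the Hankel rank]
\label{cor:error}
Let $w\in\ell^1$ and $0\le k<r_w$. Let $N$ index $k+1$ independent columns of
$H$, and put
\[
\eta=\tfrac12\min\bigl\{\|Hv\|_\infty:
\operatorname{supp}v\subseteq N,\ \|v\|_\infty=1\bigr\}>0.
\]
For every $\tau$-continuous $z:X\to\R^k$ and arbitrary maps $g_i:z(X)\to\R$,
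\[
\sup_{x\in X}\,\sup_{i\ge0}\,\bigl|g_i(z(x))-E_w(J^ix)\bigr|\ge\eta.
\]
\end{corollary}

\begin{proof}
Independence and compactness give $\eta>0$. By Lemma~\ref{lem:faces}, some
$x,y$ on opposite faces of $X_N$ have $z(x)=z(y)$. Then $\|x-y\|_\infty=1$, so
$\|Hx-Hy\|_\infty\ge2\eta$. The sequence $(g_i(z(x)))_{i\ge0}$ is therefore at
distance at least $\eta$ from one of $Hx$ and $Hy$. Now apply \eqref{eq:key}.
\end{proof}

\begin{remark}[A dimension argument is unavoidable]
\label{rem:converse}
Theorem~\ref{thm:main} itself implies that $[0,1]^m$ has no continuous
injection into $\R^k$ for $k<m$. Take $w_{m-1}=1$ and all other weights zero.
Then $r_w=m$ and $Hx=(x_{m-1},\ldots,x_0,0,\ldots)$, so the realization
$(z,o,T_B)$ from the upper bound has state set $[0,1]^m$. A continuous
injection $f:[0,1]^m\to\R^k$ is a homeomorphism onto its image, and
\[
(f\circ z,\ o\circ f^{-1},\ f\circ T_B\circ f^{-1})
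\]
is then a realization of dimension $k$. Any proof of the theorem must
therefore either import this form of invariance of dimension or establish it.
Lemma~\ref{lem:faces} establishes it.
\end{remark}

\section{Related work and discussion}
\label{sec:discussion}

\subsection{Relation to the original proof and to realization theory}

The only earlier proof of Theorem~\ref{thm:main} that we know is Xu's
\cite{xu}. Its lower bound selects independent rows of $H$, extracts a
nonsingular minor, and inverts it to obtain biorthogonal perturbations. These
are scaled to fit around the constant stream $1/2$, and invariance of domain
is applied to the resulting cube. Selecting columns makes the construction
unnecessary, since the required cube is already a face of $X$. In the upper
bound, taking $Hx$ as the state dispenses with a basis, a transition matrix,
and output coefficients. This is the classical shift realization, in which the
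state is the sequence of future responses \cite{kfa,fliess}.

The larger saving is in the topological step. For differentiable realizations,
the chain rule is a familiar source of rank bounds; see \cite{emerson} for a
recent instance. Recent bounds for continuous encoders in other memory models
pass, as Xu's does, through a continuous injection of an open set
\cite[Lemma~11]{alvarez}, \cite[Theorem~9]{heyu}. Replacing injectivity by
separation of opposite faces lets the chain rule handle the continuous case as
well.

One could also shorten Xu's reduction by quoting the Borsuk--Ulam theorem, as
DeVore, Howard, and Micchelli \cite{dhm} do to bound continuous nonlinear
widths from below by Bernstein widths. That would again leave the difficulty
inside a cited theorem. Corollary~\ref{cor:error} is a bound of their type,
obtained here without the antipodal theorem.

\subsection{Sources of the opposite-face argument}

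Invariance of dimension is due to Brouwer \cite{brouwer}. The use of opposite
faces to detect dimension goes back to Lebesgue's covering theorem and to
Eilenberg and Otto \cite{eo}; Kulpa \cite{kulpa93} studies maps that send
opposite faces to disjoint sets. Elementary proofs of the invariance theorems
are known. Kulpa \cite{kulpa98} derives invariance of domain from the
Poincar\'e--Miranda theorem, and M\"uger \cite{mueger} obtains invariance of
dimension in four pages from a cubical Sperner lemma and a separation
dimension. The proof of Lemma~\ref{lem:faces} needs no triangulation, covering
construction, or intermediate existence theorem.

Its techniques are borrowed. Computing a Jacobian integral from boundary
values is the standard differential-form proof of the no-retraction theorem;
see Carbery \cite{carbery}, who reports an attribution to Lima, and Mawhin's
survey \cite{mawhin} of related uses of exterior calculus. Building a map of
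degree one from one function for each pair of opposite faces is the device in
the proof of Besicovitch's inequality \cite{petrunin}. We claim no priority
for the lemma, and this way of proving it may be folklore.

\subsection{Scope and limitations}

The proof covers the weighted memory theorem of \cite{xu} at its original
strength: real absolutely summable weights, the full stream cube, all one-step
contexts defined above, and both topologies. It does not address discontinuous
encoders, non-Euclidean state spaces, or states supplied with a clock. The
constant in Corollary~\ref{cor:error} depends on $w$ and on the chosen
columns, so the corollary is consistent with errors that tend to zero as the
dimension grows. The results of \cite{xu} on Ramanujan and Abel summation are
independent of the memory theorem and are not treated here.

\section{Conclusion}

For an absolutely summable weighted criterion, an exact autonomous state must
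determine the values of all delays of a stream. Those values form the sequence
$Hx$, which is itself sufficient for the recursion. A continuous Euclidean
encoder cannot use fewer coordinates than the rank of $H$, because it has to
separate the opposite faces of every coordinate cube selected by independent
columns. That requirement is stable under smoothing, and calculus turns it
into the dimension bound.

\end{document}
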